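# A cube-root law for the worst-case accuracy of areal interpolation from convex source zones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counts published on source zones often have to be transferred to a regular grid with the help of an auxiliary map. In a Poisson model with identity link, Do, Thomas-Agnan and Vanhems showed that scaled regression is asymptotically as accurate as an oracle that knows the coefficients, provided the sources are informative about them. We determine what can be guaranteed without this proviso. The grid has $M$ unit cells, each with an expected count of order $\mu$, and every source has area at least $m$. We take $m$ large, $M\ge 25m$ and $1\le\mu\le m$. The zoning covers the grid and a margin around it. It may be random, but is chosen without seeing the map. The map is bounded and resolved by the grid, and the coefficients lie in a fixed square. For convex sources, the minimax excess error over the oracle has exact order $\min\{\mu^2M,(\mu m)^{3/2}\}$. The lower bound holds for every method, and scaled regression attains it on an explicit random zoning. Oracle accuracy can thus be guaranteed exactly when $n=M/m$, the nominal number of sources, is large compared with the cube root of the expected total count. For rectangular sources the order is $\min\{\mu^2M,\mu m^2\}$, and $n$ must be large compared with $\sqrt M$.

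## 1 Introduction

Socio-economic counts are usually released on zones much larger than the grid cells on which they are needed. Transferring them is an instance of areal interpolation (Goodchild and Lam 1980). When an auxiliary map is available, one can regress the source counts on it and use the fitted relationship inside the sources (Flowerdew et al. 1991).

The accuracy of such methods has been studied from several sides. Sadahiro (1999, 2000) analyses how the size and shape of zones affect methods that use no auxiliary map. Arambepola et al. (2020) examine by simulation how the number and size of sources affect regression. Huang (2026) bounds the effect of aggregation on correlations in terms of zone diameters. In learning from aggregate responses, Chen et al. (2023) and Javanmard et al. (2024) construct informative groups, but they use the covariates to do so and impose no geographic shape.

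The closest work is Do, Thomas-Agnan and Vanhems (2015), hereafter DTV. They identify the best predictor when the coefficients are known, called the composite predictor, and show that scaled Poisson regression is asymptotically as accurate (Theorems 4.5 and 5.6 of the arXiv version). They assume that the expected counts of the sources are bounded (C1), and that the smallest eigenvalue of the source-level design matrix diverges (C2).

Condition (C2) concerns the zoning and the map jointly. A statistical office, however, draws its zones before knowing which maps will be used with them, and confidentiality keeps the zones large. We therefore ask how close one can come to the composite predictor, for the worst map, when both the zoning and the method are chosen as well as possible. Under the assumptions of section 2, which were summarized in the abstract, the answer is as follows.

| Sources of area at least $m$ | Order of the minimax excess error | Oracle accuracy if and only if |
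|---|---|---|
| convex polygons | $\min\{\mu^2M,(\mu m)^{3/2}\}$ | $n/(\mu M)^{1/3}\to\infty$ |
| rectangles | $\min\{\mu^2M,\mu m^2\}$ | $n/M^{1/2}\to\infty$ |

The conclusion of DTV thus extends to growing sources, without (C2), if the zoning is suitably randomized. It extends up to the cube-root threshold, and no method on any convex zoning goes further. To our knowledge, neither rate nor threshold was known.

Several tools are borrowed. The lower bounds end with Le Cam's two-point method (Tsybakov 2009) and use a classical estimate for Fourier transforms of convex polygons (see Brandolini and Travaglini 2019). Averaging Plancherel's identity over rotations comes from discrepancy theory (Beck 1987). Our use of it is closest to Kolountzakis (2008), who shows that every two-coloured checkerboard has an unbalanced line segment. Randomizing a design against an unknown function is a standard minimax device (see Kallus 2020).

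Section 2 sets out the model, and section 3 the predictors and error criteria. Section 4 gives the lower bounds and section 5 the matching designs. The proofs are collected in the appendix.

## 2 Gridded counts and Poisson model

The **targets** $T$ are the $M=N^2$ unit cells of $G=[0,N]^2$, where $N$ is an integer. We write $|A|$ for the area of $A$, and $f_A=\int_Af$ for a function $f$. Two further parameters are the minimum source area $m$ and the intensity scale $\mu$. With $n=M/m$, we assume throughout that

$$m\ge m_0,\qquad n\ge25,\qquad 1\le\mu\le m, \tag{1}$$

where $m_0$ is a large absolute constant. The letters $c,C$ denote positive absolute constants that may change from line to line.

Let $\ell=N/\lfloor N/(5\sqrt m)\rfloor$, so that $5\sqrt m\le\ell\le10\sqrt m$. The sources cover $\Omega=[-\ell,N+\ell]^2$, which is the grid with a margin about one source wide. A **zoning** is a partition of $\Omega$, up to null sets, into sources $S$ with $|S|\ge m$. It has at most $9n$ sources. It is *convex* if all sources are convex polygons, however elongated, and *rectangular* if they are rectangles parallel to the axes. Targets need not be nested in sources.

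The **auxiliary map** is a measurable function $x:\Omega\to[0,1]$. We assume that it is *resolved* by the grid, in the sense that its variance within cells does not exceed its variance between cells:

$$\sum_T\int_T(x-x_T)^2\le\sum_T(x_T-x_G/M)^2 .$$

Every map that is constant on cells is resolved. By the decomposition of variance, a resolved map satisfies

$$\int_G(x-b)^2\le2\sum_T(x_T-b)^2\qquad\text{for every constant } b. \tag{2}$$

As in the auxiliary information model of DTV, the counts come from a Poisson point pattern with

$$Y_A\sim\mathcal P(\lambda_A),\qquad \lambda_A=\mu(\alpha|A|+\beta x_A).$$

The unknown coefficients are $\gamma=(\alpha,\beta)\in[1,2]^2$. Thus $\mu|A|\le\lambda_A\le4\mu|A|$, and the expected total count on the grid has order $P=\mu M$.

## 3 Methods

### 3.1 Prediction techniques

A **predictor** is any function of the source counts $(Y_S)$, the zoning, the map and $\mu$. The benchmark is the composite predictor

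$$\hat Y^C_T=\sum_S\frac{\lambda_{S\cap T}}{\lambda_S}\,Y_S ,$$

which requires $\gamma$. Given $Y_S$, the points in $S$ are independent with density proportional to the intensity. Hence $\hat Y_T^C$ is the conditional expectation of $Y_T$ given the source counts.

The scaled regression predictor of DTV is

$$\hat Y^{ScR}_T=\sum_S\frac{\hat\alpha|S\cap T|+\hat\beta x_{S\cap T}}{\hat\alpha|S|+\hat\beta x_S}\,Y_S .$$

Here we take $\hat\gamma=(\hat\alpha,\hat\beta)$ to be any maximizer of the source-level likelihood over $[1,2]^2$.

### 3.2 Prediction error criteria

For a given zoning, the regional error is $\mathrm{Er}=\sum_T\mathbb E(\hat Y_T-Y_T)^2$. Since $\lambda_{S\cap T}/\lambda_S\le4/m$, the composite predictor has

$$\mathrm{Er}^C=\sum_{T,S}\lambda_{S\cap T}\Big(1-\frac{\lambda_{S\cap T}}{\lambda_S}\Big)\in[P/2,\,4P]. \tag{3}$$

The **excess error** of a predictor is

$$\mathrm{Ex}=\mathrm{Er}-\mathrm{Er}^C=\sum_T\mathbb E(\hat Y_T-\hat Y_T^C)^2 .$$

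A **design** is a probability distribution on zonings that does not depend on $(x,\gamma)$. We study

$$\mathcal R_{\rm conv}=\inf_{\text{convex designs}}\ \inf_{\text{predictors}}\ \sup_{x,\gamma}\ \mathbb E\,\mathrm{Ex},$$

where the supremum is over resolved maps and $\gamma\in[1,2]^2$, and the expectation is over the zoning. The quantity $\mathcal R_{\rm rect}$ is defined in the same way. In view of (3), we say that *oracle accuracy is attainable* along a sequence of problems if $\mathcal R/P\to0$.

## 4 Accuracy of arbitrary methods: lower bounds

### 4.1 Convex sources

The difficult maps are constant except on one striped patch. Fix an even $C^\infty$ function $\varphi$, nonincreasing on $[0,\infty)$, with $\varphi(0)=1$ and $\varphi=0$ outside $[-1,1]$. Put $\psi(u)=\varphi(u_1)\varphi(u_2)$. For $\sqrt m\le r\le N/4$, let

$$f(u)=\psi\Big(\frac{u-z}{r}\Big)\cos\big(\xi\cdot(u-z)\big),\qquad x=\frac{1+f}2, \tag{4}$$

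where $z$ is uniform on $[N/4,3N/4]^2$ and $\xi$ is independent and uniform on $[1/2,1]^2$.

**Lemma 4.1.**

(i) *The map (4) is always resolved, and $\sum_Tf_T^2\ge cr^2$.*

(ii) *For every convex zoning, $\sum_Sf_S^2\le Cr^4/m^2$ with probability at least $1/2$.*

(iii) *If moreover the sides of the sources have at most $J$ directions, then $\sum_Sf_S^2\le C_Jr^2/m$ with probability at least $1/2$, where $C_J$ depends only on $J$.*

The targets see the whole patch. The sources see it essentially through their vertices, and neither very long sides nor very thin sources change this.

**Theorem 4.2.** *Under (1), there is a probability distribution on the pairs $(x,\gamma)$, with $x$ resolved and $\gamma\in[1,2]^2$, under which every convex zoning and every predictor have a mean excess error of at least*

$$c\min\{\mu^2M,(\mu m)^{3/2}\}.$$

The distribution is the same for all zonings. Averaging over any design therefore gives the same lower bound for $\mathcal R_{\rm conv}$.

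### 4.2 Sources with few directions

**Theorem 4.3.** *For convex zonings whose sides have at most $J$ directions, Theorem 4.2 holds with the bound*

$$c_J\min\{\mu^2M,\mu m^2\},$$

*provided that $m$ also exceeds a constant depending on $J$.*

This covers rectangular zonings. It also covers square, triangular and hexagonal grids in any position, as long as the pieces at the edge of $\Omega$ are convex and have area at least $m$.

### 4.3 Toy example

Let $x$ be a chessboard of zeros and ones, and suppose that every source is half black. The coefficients $(3/2,1)$ and $(1,2)$ then give the source counts the same distribution, while the target means differ by $\mu/2$. Adding more such sources does not help. This is why the designs below are random.

The following informal count explains the exponent $3/2$. A side making a small angle $\vartheta$ with the stripes changes a source total by about $\mu/\vartheta$. The Poisson noise is about $\sqrt{\mu m}$, so the side reveals the stripes when $\vartheta$ is below $\sqrt{\mu/m}$. A patch can therefore contain about $\sqrt{m/\mu}$ vertices before one of the adjacent sides is likely to reveal it. Such a patch has area $m\sqrt{m/\mu}$, and each of its cells costs $\mu^2$. The product is $(\mu m)^{3/2}$.

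## 5 Accuracy of scaled regression: matching upper bounds

### 5.1 Estimation on a given zoning

Define

$$g=x-\frac{x_\Omega}{|\Omega|},\qquad V=\int_Gg^2,\qquad I=\mu\sum_S\frac{g_S^2}{|S|}.$$

Here $V\le M$ measures the variation of the map on the grid, and $I$ measures the information about $\beta$ in the source counts.

**Lemma 5.1.** *For every zoning, every map and every $\gamma\in[1,2]^2$,*

$$\mathrm{Ex}^{ScR}\le C\mu^2V\min\{1,1/I\}+C\mu .$$

We therefore need a design under which $I$ is large, with high probability, whenever $V$ is large.

### 5.2 Three random zonings

Cut $\Omega$ into squares of side $\ell$, and call those inside $G$ *blocks*. For a block $Q$, let $Q^*$ be the union of $Q$ and its eight neighbouring squares.

Give the blocks independent uniform marks. A block is *active* if its mark exceeds those of all other blocks whose row and column indices both differ from its own by at most 2. This is the hard-core rule of Matérn (1960). Each block is active with probability at least $1/25$, and the squares $Q^*$ of active blocks do not overlap.

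Every square outside the active $Q^*$ becomes a source. Independently for each block, and independently of the marks, we draw a set $K_Q\subset Q^*$. If $Q$ is active, then $K_Q$ becomes a source and the rest of $Q^*$ is divided as described below. Write $e_\theta=(\cos\theta,\sin\theta)$ and consider the quadrant

$$W(v,\theta)=\{v+se_\theta+s'e_{\theta+\pi/2}:\ s,s'\ge0\}.$$

* **Convex design.** Take $v$ uniform on $Q^*$ and $\theta$ independent and uniform on $[0,2\pi)$. Let $K_Q=Q\cap W(v,\theta)$ if this set has area at least $m$, and $K_Q=Q$ otherwise. For each side $e$ of $K_Q$, let $d_e$ be the signed distance to its line, positive outside. The other sources are the sets $\{u\in Q^*:\ d_e(u)=\max_{e'}d_{e'}(u)\ge0\}$.
* **Rectangular design.** Define $K_Q$ in the same way, with $\theta$ uniform on $\{0,\pi/2,\pi,3\pi/2\}$. Extending the vertical sides of $K_Q$ divides the rest of $Q^*$ into four rectangles.
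* **Scattered design.** Let $K_Q$ consist of the square to the left of $Q$ and of each piece $T\cap Q$ independently with probability $1/2$. The rest of $Q^*$ is one source. These sources need not be convex or connected.

**Lemma 5.2.** *In all three designs, every source has area between $m$ and $900m$. The first design is convex and the second is rectangular.*

In particular, the number of sources has order $n$. Put $y=\sqrt{m/\mu}\in[1,\sqrt m]$. Let $L=my$ for the convex design, $L=my^2$ for the rectangular design, and $L=m$ for the scattered design.

**Lemma 5.3.** *In each design, every resolved map satisfies $V\,\mathbb E\min\{1,1/I\}\le CL$.*

### 5.3 Predictors

**Theorem 5.4.** *Under (1), for every resolved map and every $\gamma\in[1,2]^2$,*

$$\mathbb E\,\mathrm{Ex}^{ScR}\le C\min\{\mu^2M,\mu^2L\}.$$

*The quantity $\mu^2L$ equals $(\mu m)^{3/2}$ for the convex design, $\mu m^2$ for the rectangular design, and $\mu^2m$ for the scattered design.*

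**Corollary 5.5.** *Under (1), up to absolute constants,*

$$\frac{\mathcal R_{\rm conv}}{P}\asymp\min\Big\{\mu,\sqrt{\frac{P}{n^3}}\Big\},\qquad \frac{\mathcal R_{\rm rect}}{P}\asymp\min\Big\{\mu,\frac M{n^2}\Big\}.$$

*Oracle accuracy is attainable with convex sources if and only if $n^3/P\to\infty$, and with rectangular sources if and only if $n^2/M\to\infty$.*

When $m$ and $\mu$ are bounded, which corresponds to condition (C1), the excess error summed over the whole grid stays bounded as the grid grows. This holds uniformly over resolved maps, without (C2).

The scattered design has a relative excess error of at most $C\mu/n$. For bounded $\mu$ it only needs $n\to\infty$, so the cube-root threshold is a consequence of convexity.

## 6 Conclusion

In the setting of section 2, scaled regression on a suitable random zoning is minimax up to a constant factor, among all methods and all convex zonings. The remaining error is governed by the shape of the sources. Rectangles cost $\mu m^2$ and the best convex zonings cost $(\mu m)^{3/2}$, both capped at $\mu^2M$.

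The upper bounds are averages over the designs of section 5.2. They give no guarantee for a given administrative zoning, for which Lemma 5.1 should be used instead. We have treated one auxiliary variable and the range $1\le\mu\le m$, and the designs use the margin around the grid. We have not optimized the constants or determined the exact rate for sources of unrestricted shape.

## 7 Appendix: proofs

### 7.1 Proof of Lemma 4.1

**Part (i).** The function $f$ is supported in $G$. Put $w(u)=\psi((u-z)/r)$ and $\kappa=\frac12\int\psi^2$. Integration by parts gives, uniformly in $z$ and $\xi$,

$$\int f=O(1),\qquad\int f^2=\kappa r^2+O(r),\qquad\int|\nabla f|^2=|\xi|^2\kappa r^2+O(r).$$

Recall that $|\xi|^2\le2$ and that $r\ge\sqrt{m_0}$ is large. The Poincaré inequality on the unit square yields

$$\sum_T\int_T(f-f_T)^2\le\pi^{-2}\int|\nabla f|^2\le\kappa r^2/4 .$$

On the other hand, $\int_G(f-f_G/M)^2\ge3\kappa r^2/4$. Hence $\sum_Tf_T^2\ge\sum_T(f_T-f_G/M)^2\ge\kappa r^2/2$, which proves both claims.

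**Two facts about convex polygons.** First, let $K$ be a convex polygon whose sides have unit directions $t$, none orthogonal to $\xi$. Then

$$\Big|\int_Ke^{i\xi\cdot u}\,du\Big|\le\frac8{|\xi|\min_t|\xi\cdot t|}. \tag{5}$$

To see this, let $h(s)$ be the length of the section of $K$ by the line $u\cdot\xi=s|\xi|$. The function $h$ is continuous on $\mathbb R$, piecewise linear and concave on its support, and $|h'|\le2|\xi|/\min_t|\xi\cdot t|$. The total variation of $h'$ is thus at most $4\sup|h'|$. Two integrations by parts give (5).

Second, count sides and vertices source by source. A convex zoning then has at most $90n$ of each. Indeed, two sources share at most one segment, and the graph of such adjacencies is planar, so it has at most $3\cdot9n$ edges. Each side not on $\partial\Omega$ shares a segment with a neighbour, and distinct sides of a source have distinct neighbours. This accounts for at most $54n$ sides. Each source has at most four further sides on $\partial\Omega$.

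**Part (ii).** Let $D_0$ and $D$ be the closed discs with centre $z$ and radii $2r$ and $2000r$. The support of $f$ lies in $D_0$. Call a side *near* if it has an endpoint in $D$, and *far* if it meets $D_0$ and is not near.

A given vertex lies in $D$ with probability at most $Cr^2/M$. By Markov's inequality, with probability at least $9/10$ the disc $D$ contains at most $k=Cr^2/m$ vertices, where we may take $k\ge1$. Fix such a $z$. There are then at most $2k$ near sides. We use repeatedly that $|\xi\cdot t|$ has density at most 6 for every unit vector $t$.

*Far sides.* A far side contains a full chord of $D$ in its relative interior, and sides of a zoning cannot cross. If two far sides make an acute or right angle $\vartheta>0$, their lines therefore meet outside $D$. Both lines pass within $2r$ of $z$, so they meet within $4r/\sin\vartheta$ of $z$. Hence $\sin\vartheta\le1/500$.

If there are far sides, let $t_0$ be the direction of one of them. With suitable signs, all far directions satisfy $|t-t_0|\le\sqrt2/500$. With probability at least $9/10$ we have $|\xi\cdot t_0|\ge1/60$, and then

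$$|\xi\cdot t|\ge1/100\qquad\text{for every far side.} \tag{6}$$

*Near sides.* Put $\varepsilon=1/(120k)$. With probability at least $9/10$, every near side has $|\xi\cdot t|>\varepsilon$. Moreover,

$$\mathbb E\big[\,|\xi\cdot t|^{-2}\mathbf 1_{|\xi\cdot t|>\varepsilon}\big]\le6/\varepsilon=720k .$$

By Markov's inequality, with probability at least $8/10$,

$$\sum_{\text{near sides}}|\xi\cdot t|^{-2}\le Ck^2 . \tag{7}$$

The vertex bound, (6) and (7) hold together with probability at least $1/2$. We work on this event.

*Sources with a vertex in $D$.* There are at most $k$ of these. By the choice of $\varphi$, the function $w$ is an average of indicators of rectangles $B\subset D_0$ parallel to the axes. Each side of $S\cap B$ is parallel to an axis, in which case $|\xi\cdot t|\ge1/2$, or is part of a near or far side of $S$. Applying (5) to $S\cap B$ and averaging over $B$ gives

$$f_S^2\le C\Big(1+\sum_{\text{near sides of }S}|\xi\cdot t|^{-2}\Big).$$

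By (7), these sources contribute at most $Ck^2$ to $\sum_Sf_S^2$.

*Sources without a vertex in $D$.* Let such a source $S$ meet $D_0$. All its sides that meet $D_0$ are far, and $S\cap D_0$ is obtained from $D_0$ by removing their outer half-planes. Since these sides are disjoint chords of $D$, the half-planes are disjoint within $D$. Each contains more than a third of $D$, so there are at most two.

Let $H$ be one of these half-planes, with boundary direction $t$. Integration by parts along $t$ produces no boundary term. Doing so four times and using (6), we get

$$\Big|\int_Hw\,e^{i\xi\cdot u}\,du\Big|\le|\xi\cdot t|^{-4}\int|\partial_t^4w|\le Cr^{-2}.$$

The same bound holds for the integral over the whole plane, taking $t$ along an axis. Thus $|f_S|\le Cr^{-2}$. However numerous these sources are, they contribute at most $Cr^{-2}\int|f|\le C$.

Altogether, $\sum_Sf_S^2\le Ck^2\le Cr^4/m^2$.

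**Part (iii).** Replace (6) and (7) by the event that $|\xi\cdot t|\ge1/(60J)$ for all $J$ directions, which has probability at least $9/10$. Each of the at most $k$ sources with a vertex in $D$ then has $|f_S|\le CJ$. As above, the other sources contribute a constant depending on $J$. The total is at most $C_Jk$. ∎

### 7.2 Proof of Theorems 4.2 and 4.3

For Theorem 4.2 take $r^2=\min\{M/16,\ m^{3/2}\mu^{-1/2}\}$. For Theorem 4.3 take $r^2=\min\{M/16,\ m^2/\mu\}$, and let the constants depend on $J$. In both cases (1) gives $\sqrt m\le r\le N/4$.

Draw $x$ as in (4). Independently, choose $\gamma$ with equal probabilities among

$$\gamma^0=(3/2,\,1),\qquad\gamma^1=(3/2-\delta/2,\ 1+\delta),$$

where $\delta\in(0,1]$ is a constant fixed below. The intensity is $\mu(2+\beta f/2)$ in both cases, so $\lambda_A^1-\lambda_A^0=\mu\delta f_A/2$.

Fix a zoning and a predictor, and consider a map in the event of Lemma 4.1 (ii) or (iii). By the choice of $r$, we have $\sum_Sf_S^2\le Cm/\mu$. The Kullback–Leibler divergence between the two laws of the source counts is at most

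$$\sum_S\frac{(\lambda_S^0-\lambda_S^1)^2}{\lambda_S^1}\le\frac{\mu\delta^2}{4m}\sum_Sf_S^2\le C\delta^2 .$$

Choose $\delta$ so that this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Let $\|\cdot\|$ be the Euclidean norm over the at most $Cr^2$ targets that meet the support of $f$. For every vector $p$, we have $\|p-\lambda^0\|^2+\|p-\lambda^1\|^2\ge\frac12\|\lambda^1-\lambda^0\|^2$. Integrate this against the minimum of the two laws, whose mass is at least $1/2$. With Lemma 4.1 (i), we obtain

$$\sum_{j=0,1}\mathbb E_j\|\hat Y-\lambda^j\|^2\ge\tfrac14\|\lambda^1-\lambda^0\|^2\ge c\,\delta^2\mu^2r^2 .$$

Under $\gamma^j$, the composite predictor $\hat Y_T^C$ has mean $\lambda_T^j$ and variance $\sum_S(\lambda_{S\cap T}^j)^2/\lambda_S^j\le16\mu/m$. Hence the excess error under $\gamma^j$ satisfies

$$\mathrm{Ex}_j\ge\mathbb E_j\|\hat Y-\hat Y^C\|^2\ge\tfrac12\mathbb E_j\|\hat Y-\lambda^j\|^2-C\mu r^2/m .$$

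For $m$ large enough, it follows that $\mathrm{Ex}_0+\mathrm{Ex}_1\ge c\mu^2r^2$.

This holds with probability at least $1/2$ over the map, and the excess error is always nonnegative. Substituting the two values of $r$ proves the theorems. ∎

### 7.3 Proof of Lemma 5.1

Write $\bar x_S=x_S/|S|$, $\bar g_S=g_S/|S|$ and $\epsilon_S=Y_S-\lambda_S$. Put $\omega_S=\alpha+\beta\bar x_S$, and define $\hat\omega_S$ in the same way from $\hat\gamma$. Both lie in $[1,4]$. Their difference is

$$d_S=\hat\omega_S-\omega_S=a+b\bar g_S,\qquad b=\hat\beta-\beta,\quad a=\hat\alpha-\alpha+b\,x_\Omega/|\Omega| .$$

Note that $|a|\le2$, $|b|\le1$ and $|\hat\gamma-\gamma|^2\le C(a^2+b^2)$.

**The coefficients.** At $\hat\gamma$, the derivative of the log likelihood in the direction of $\gamma$ is nonpositive. This reads $\sum_S(Y_S/\hat\omega_S-\mu|S|)d_S\ge0$. Since $1/\hat\omega_S=1/\omega_S-d_S/(\omega_S\hat\omega_S)$, we get

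$$\sum_S\epsilon_Sd_S/\omega_S\ge\tfrac1{16}\sum_SY_Sd_S^2 .$$

Let $I_0=\mu|\Omega|$, so that $I_0\ge I$. Using $\sum_S|S|\bar g_S=0$,

$$I_0a^2+Ib^2\le\sum_S\lambda_Sd_S^2\le16\sum_S\frac{\epsilon_Sd_S}{\omega_S}-\sum_S\epsilon_Sd_S^2\le|a|U_0+|b|U_1,$$

where

$$U_0=16\Big|\sum_S\frac{\epsilon_S}{\omega_S}\Big|+2\Big|\sum_S\epsilon_S\Big|,\qquad U_1=16\Big|\sum_S\frac{\epsilon_S\bar g_S}{\omega_S}\Big|+4\Big|\sum_S\epsilon_S\bar g_S\Big|+\Big|\sum_S\epsilon_S\bar g_S^2\Big| .$$

Suppose that $I\ge1$. The Cauchy–Schwarz inequality gives $I_0a^2+Ib^2\le U_0^2/I_0+U_1^2/I$.

For constants $|c_S|\le1$ and $\sigma^2=\sum_Sc_S^2\lambda_S$, the Poisson cumulants give $\mathbb E(\sum_Sc_S\epsilon_S)^4\le3\sigma^4+\sigma^2$. Thus $\mathbb EU_0^4\le CI_0^2$ and $\mathbb EU_1^4\le CI^2$. Since $\hat\gamma$ is bounded, we conclude for every value of $I$ that

$$\mathbb E|\hat\gamma-\gamma|^4\le C\min\{1,I^{-2}\}. \tag{8}$$

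**The predictions.** The weight of $Y_S$ in the prediction for $T$ depends only on $\rho=\beta/\alpha$, or on its estimate. It equals $(|S\cap T|+\rho x_{S\cap T})/(|S|+\rho x_S)$, and its derivative in $\rho$ is bounded in modulus by $|S|^{-1}\int_{S\cap T}|x-\bar x_S|$. Also $|\hat\rho-\rho|\le C|\hat\gamma-\gamma|$. The Cauchy–Schwarz inequality on each unit cell therefore gives

$$\sum_T(\hat Y_T^{ScR}-\hat Y_T^C)^2\le C|\hat\gamma-\gamma|^2\sum_S\frac{Y_S^2}{|S|^2}\int_{S\cap G}(g-\bar g_S)^2 .$$

Since $\lambda_S\ge1$, we have $\mathbb EY_S^4\le C\lambda_S^4$. With (8), this yields

$$\mathbb E\big[|\hat\gamma-\gamma|^2Y_S^2\big]\le C\mu^2|S|^2\min\{1,1/I\}.$$

Finally, $\sum_S\int_{S\cap G}(g-\bar g_S)^2\le2V+2I/\mu$, and the lemma follows. ∎

### 7.4 Proof of Lemma 5.2

Every source lies in a square of area $9\ell^2\le900m$. The uncut squares, the sets $K_Q$ and the remaining scattered sources clearly have area at least $m$. In the rectangular design, each of the four outer rectangles has one side of length at least $\ell$ and another at least as long as the width of $K_Q$. Its area is thus at least $|K_Q|$.

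In the convex design, the source attached to a side $e$ is an intersection of half-planes, so it is convex. These sources partition $Q^*\setminus K_Q$ up to null sets. It remains to bound their areas from below.

The outer normals of $K_Q$ belong to two frames, each consisting of four directions at right angles. Among any three consecutive normals, two belong to the same frame. The exterior angles at the two ends of $e$ therefore add up to at least $\pi/2$, and at one endpoint $p$ the exterior angle is at least $\pi/4$.

Consider the unit vectors $\zeta$ in the half of this angle adjacent to the normal $\nu_e$. For such $\zeta$ we have $\zeta\cdot\nu_e>0$, and $\nu_e$ is a closest normal to $\zeta$. Hence, for $s\ge0$ and every side $e'$,

$$d_{e'}(p+s\zeta)\le s\,\zeta\cdot\nu_{e'}\le s\,\zeta\cdot\nu_e=d_e(p+s\zeta).$$

Since $p\in Q$, the source contains a sector of radius $\ell$ and angle at least $\pi/8$. Its area is at least $\pi\ell^2/16\ge m$. ∎

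### 7.5 Proof of Lemma 5.3

We may assume $V>0$. Put $g^Q=g\mathbf 1_Q$ and $\sigma_Q^2=\sum_T(\int_Tg^Q)^2$. Each cell overlaps at most four blocks, so (2) gives

$$V\le8\sum_Q\sigma_Q^2 . \tag{9}$$

Define the truncated signal of a block by

$$\Phi_Q=\min\Big\{y^2,\Big(\int_{K_Q}g\Big)^2\Big\}.$$

Steps 1 to 3 show that

$$\sum_Q\mathbb E\,\Phi_Q/y^2\ge cV/L, \tag{10}$$

and Step 4 deduces the lemma.

**Step 1: low frequencies.** Use the convention $\hat\phi(\eta)=\int\phi(u)e^{-i\eta\cdot u}du$, and let $T_0=[0,1]^2$. Suppose that $\phi\in L^2(\mathbb R^2)$ and that $\hat\phi$ vanishes on $\{|\eta|\le\Lambda\}$. By periodization, Parseval's identity and Cauchy–Schwarz,

$$\sum_{j\in\mathbb Z^2}\Big|\int_{T_0+j}\phi\Big|^2=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\Big|\sum_{k\in\mathbb Z^2}\big(\hat\phi\,\overline{\hat{\mathbf 1}_{T_0}}\big)(\eta+2\pi k)\Big|^2d\eta\le\varepsilon_\Lambda\|\phi\|_2^2,$$

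where

$$\varepsilon_\Lambda=\sup_{\eta\in[-\pi,\pi]^2}\ \sum_{k:\,|\eta+2\pi k|>\Lambda}|\hat{\mathbf 1}_{T_0}(\eta+2\pi k)|^2 .$$

Since $|\hat{\mathbf 1}_{T_0}(\eta)|\le C(1+|\eta_1|)^{-1}(1+|\eta_2|)^{-1}$, we can fix an absolute $\Lambda\ge1$ with $\varepsilon_\Lambda\le1/32$. Put

$$\mathcal E_Q=\frac1{4\pi^2}\int_{|\eta|\le\Lambda}|\widehat{g^Q}|^2 .$$

Splitting $g^Q$ into its frequencies below and above $\Lambda$ gives $\sigma_Q^2\le2\mathcal E_Q+\frac1{16}\int_Qg^2$. Together with (9), this yields

$$V\le32\sum_Q\mathcal E_Q . \tag{11}$$

**Step 2: convex and rectangular designs.** Let $h=1/\Lambda$. Set $s=y$ in the convex design and $s=h$ in the rectangular design. Consider the thin rectangle

$$B=B(v,\theta)=v+[0,s]e_\theta+[0,h]e_{\theta+\pi/2}.$$

Write $\Phi(v,\theta)$ for the value of $\Phi_Q$ when $(v,\theta)$ is drawn, and set $\Phi(v,\theta)=0$ for $v\notin Q^*$. We claim that

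$$\Big(\int_Bg^Q\Big)^2\le16\sum_{p\text{ corner of }B}\ \sum_{j=0}^3\Phi(p,\theta+j\pi/2). \tag{12}$$

We may assume that $B$ meets $Q$. Its corners then lie in $Q^*$, because $y\le\ell/5$. Let $o$ and $o'$ be the centres of $Q$ and $B$. Choose $\theta'=\theta+j\pi/2$ such that $o\in W(o',\theta')$.

For each corner $p$, the quadrant $W(p,\theta')$ contains $W(o+p-o',\theta')$, and $|p-o'|\le y\le\ell/5$. So $Q\cap W(p,\theta')$ contains a quarter disc of radius $3\ell/10$, whose area exceeds $m$. It is therefore the set $K_Q$ obtained when $(p,\theta')$ is drawn.

By inclusion and exclusion, $\mathbf 1_B$ is almost everywhere a signed sum of the indicators of these four quadrants. One of the four integrals $\int_{Q\cap W(p,\theta')}g$ thus has modulus at least $\frac14|\int_Bg^Q|$. In addition, $|\int_Bg^Q|\le sh\le y$, so the truncation at $y^2$ does not affect this bound. This proves (12).

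Now integrate (12) over $v\in\mathbb R^2$ and average over $\theta$, whose law is invariant under quarter turns. The right-hand side becomes $256|Q^*|\,\mathbb E\Phi_Q$. By Plancherel's identity,

$$\frac1{4\pi^2}\int|\widehat{g^Q}(\eta)|^2\ \mathbb E_\theta|\hat{\mathbf 1}_{B(0,\theta)}(\eta)|^2\,d\eta\le Cm\,\mathbb E\Phi_Q .$$

If $|\eta|\le\Lambda$ and $s|\eta\cdot e_\theta|\le1$, the product formula for the transform of a rectangle gives $|\hat{\mathbf 1}_{B(0,\theta)}(\eta)|\ge sh/2$. For $|\eta|\le\Lambda$, the second condition always holds in the rectangular design. In the convex design it holds with probability at least $2/(\pi\Lambda y)$.

In both cases $\mathbb E_\theta|\hat{\mathbf 1}_{B(0,\theta)}(\eta)|^2\ge cs$ for $|\eta|\le\Lambda$. Hence $\mathbb E\Phi_Q\ge cs\,\mathcal E_Q/m$, and (11) gives (10).

**Step 3: scattered design.** Here $\int_{K_Q}g$ is a constant plus $H=\frac12\sum_T\pm\int_Tg^Q$, with independent fair signs. We have $\mathbb EH^2=\sigma_Q^2/4$ and $\mathbb EH^4\le3(\mathbb EH^2)^2$. The Paley–Zygmund inequality and the symmetry of $H$ give

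$$\mathbb P\Big(\Big(\int_{K_Q}g\Big)^2\ge\sigma_Q^2/8\Big)\ge1/24 .$$

Since $\sigma_Q^2\le\ell^2\le100m$ and $y^2\le m$, it follows that $\mathbb E\Phi_Q/y^2\ge c\sigma_Q^2/m$. Now (9) gives (10).

**Step 4: concentration.** Let $Z_Q=\mathbf 1_{\{Q\text{ active}\}}\Phi_Q/y^2\in[0,1]$. Since $|K_Q|\le2\ell^2\le200m$ and $y^2=m/\mu$, we have

$$I\ge\frac1{200}\sum_QZ_Q .$$

Divide the blocks into 25 classes according to their indices modulo 5. Within a class the $Z_Q$ are independent, because they involve disjoint sets of marks. Each block is active with probability at least $1/25$, independently of $K_Q$. By (10), there is therefore a class, depending on the map, whose sum $Z$ has mean $\tau\ge cV/L$.

Since $\operatorname{Var}Z\le\tau$, Chebyshev's inequality gives $\mathbb P(Z<\tau/2)\le4/\tau$. Consequently,

$$\mathbb E\min\{1,1/I\}\le\frac4\tau+\frac{400}\tau\le\frac{CL}V .\qquad∎$$

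### 7.6 Proof of Theorem 5.4 and Corollary 5.5

Lemmas 5.1 and 5.3, together with $V\le M$, give

$$\mathbb E\,\mathrm{Ex}^{ScR}\le C\mu^2\min\{M,L\}+C\mu .$$

The last term is absorbed by the first, which proves Theorem 5.4.

By Lemma 5.2, the first two designs are admissible for $\mathcal R_{\rm conv}$ and $\mathcal R_{\rm rect}$. Theorem 4.2, and Theorem 4.3 with $J=2$, provide the matching lower bounds. It remains to divide by $P=\mu mn$ and to note that

$$\frac{(\mu m)^{3/2}}P=\sqrt{\frac P{n^3}},\qquad\frac{\mu m^2}P=\frac M{n^2}.$$

The two thresholds follow because $\mu\ge1$. ∎
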